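# State Synchronization of Unstable Discrete-time Multi-agent Systems with Unknown Constant Communication Delays: What a Linear Protocol Gains from Knowing the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider identical stabilizable and detectable discrete-time agents $(A,B,C)$ that must synchronize at a constant reference over a directed graph with constant link delays. Protocols are strictly proper, linear and time-invariant, and their messages travel with the same delays as the outputs. Let $D$ be the adjacency matrix normalized by the diagonal of the expanded Laplacian. A protocol that tolerates all delays exists on a given graph if and only if $\rho(A)\rho(D)<1$. One scale-free protocol attains this threshold on every graph, and even a centralized protocol designed for the graph cannot improve it. If the graph and a bound on the delays are known, there is no threshold, but for $\rho(A)\rho(D)>1$ the protocol order must grow as a power of the bound. If the graph and some of the delays are known, a condition on cycles decides exactly when a distributed protocol with a delay-independent stability margin exists.

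## 1 Introduction

Protocols that synchronize a multi-agent system (MAS) are usually tuned to the communication graph. Liu, Nojavanzadeh, Saberi and Stoorvogel [1] showed that this can be avoided even when the links have unknown and arbitrarily large delays. Their *scale-free* protocol is built from the agent model alone and exchanges an internal variable over the delayed links. It requires the eigenvalues of the agents to lie in the closed unit disc.

We ask what is lost by ignoring the network. If the designer is given the graph, but not the delays, which exponentially unstable agents can be synchronized?

Apart from [1], the closest work falls into two groups.

1. Limits on instability for a prescribed form of protocol. You and Xie [2] relate the unstable eigenvalues of the agents to the Laplacian eigenratio for delay-free networks. Xu, Zhang and Xie [3] give related conditions for predictor-like protocols with delay and packet loss.
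2. Compensation of link delays, and obstacles to it. Fang, Diagne and Zhu [4] compensate known delays on known acyclic graphs. Barkai and Morărescu [5] show that constant agreement trajectories survive transmission delays, while harmonic ones are in general fragile.

We know of no earlier condition, for a given graph with cycles and unknown delays, that covers collaborative protocols of every order and message dimension. Within the strictly proper linear time-invariant class of [1], we prove the following.

- **Arbitrary delays.** The exact threshold is $\rho(A)\rho(D)<1$. The protocol of [1], with a different local normalization, attains it. Neither knowledge of the graph nor centralized computation improves it. Below the threshold, if $\rho(A)\ge1$ and the graph has a cycle, this protocol also has the asymptotically best decay rate for long uniform delays.
- **Bounded delays.** Given the graph and a bound $h$, all stabilizable and detectable agents can be synchronized, with order polynomial in $h$. Strictly above the threshold, the order must grow at least like $(h/\log h)^{1/3}$.
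- **Partly known delays.** Given the graph and the delays on some links, we characterize the existence of a distributed protocol whose stability margin is uniform in the other delays. A longer known delay can turn an unsolvable problem into a solvable one.

The precompensator, the observer and the sufficiency calculation in Theorem 1 are adapted from [1]. Treating delays as independent variables, and using controllers that contain the plant's delays, are classical ideas [6, 7]. Lemma 1 is a rank obstruction of the kind used for two-dimensional systems [8]. Lemma 2 uses a one-sided quantitative form of the Boyd–Lawton limit for Mahler measures [9, 10]; other error bounds appear in [11]. The node potentials in Section 3.3 are retimings in the sense of [12].

### Notations and preliminaries

The spectral radius is $\rho(\cdot)$. The unit circle $\mathbb T$ carries normalized Lebesgue measure. We use the fact that $\rho(M)\le\rho(M')$ if $|M_{ij}|\le M'_{ij}$ for all $i,j$.

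A graph has nodes $1,\dots,N$ and weights $a_{ij}\ge0$, with $a_{ii}=0$. Its link set $\mathcal E$ contains the link $e=(j,i)$ from $j$ to $i$ when $a_{ij}>0$. Quantities attached to this link are indexed by $e$ or by $ij$. We put $d_{in}(i)=\sum_ja_{ij}$. Walks and cycles are directed, and a walk may be empty or repeat links.

## 2 Problem Formulation

The agents are
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k),\qquad x_i\in\mathbb R^n .$$
A nonempty root set $\mathscr C$ is given. We put $\iota_i=1$ for $i\in\mathscr C$ and $\iota_i=0$ otherwise. The following holds throughout.

**Assumption 1.** *$(A,B)$ is stabilizable, $(A,C)$ is detectable, and every node can be reached from $\mathscr C$.*

The eigenvalues of $A$ are unrestricted. As in [1], the reference $y_r$ belongs to
$$\mathscr Y_r=\{Cx:\ Ax+Bu=x\text{ for some }u\}.$$

Define
$$D=[d_{ij}],\qquad d_{ij}=\frac{a_{ij}}{\iota_i+d_{in}(i)} .$$
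The row sums of $D$ are at most one, and less than one at the roots. Hence $\rho(D)<1$ by Assumption 1. Also, $\rho(D)=0$ exactly when the graph is acyclic.

For a vector $\kappa\in\mathbb Z_{\ge0}^{\mathcal E}$ of constant delays, let
$$(\mathcal Lz)_i(k)=z_i(k)-\sum_jd_{ij}z_j(k-\kappa_{ij}).$$
Agent $i$ receives only the $i$th components of
$$\bar\zeta=\mathcal L(y-\mathbf 1\otimes y_r),\qquad \hat\zeta=\mathcal L\xi ,$$
where $\xi_j$ is the message of agent $j$. These are the signals of [1], with the local divisor $2+d_{in}(i)$ replaced by $\iota_i+d_{in}(i)$. The delay is *uniform* if all $\kappa_e$ are equal.

A *protocol* is a real system
$$x_c(k+1)=A_cx_c(k)+B_{c1}\bar\zeta(k)+B_{c2}\hat\zeta(k),\qquad u=F_cx_c,\qquad \xi=H_cx_c. \tag{1}$$
Its order $n_c=\dim x_c$ and the common dimension of the messages are free. In general (1) is centralized. It is *distributed* if its matrices are block diagonal, with one block per agent. It is *scale-free* if, in addition, the blocks are identical and depend only on $(A,B,C)$.

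**Problem 1.** *Given the graph and a set $\mathscr D\subseteq\mathbb Z_{\ge0}^{\mathcal E}$, find a protocol such that, for all $\kappa\in\mathscr D$, all $y_r\in\mathscr Y_r$ and all initial conditions:*

*(i) $y_i(k)\to y_r$ for all $i$;*

*(ii) $x_i(k)-x_j(k)\to0$ for all $i,j$;*

*(iii) the closed loop with $y_r=0$ is asymptotically stable.*

Let $\lambda$ stand for the unit delay. Attach a variable $t_e$ to each link, and put $D(t)=[d_{ij}t_{ij}]$. The actual network corresponds to $t_e=\lambda^{1+\kappa_e}$, abbreviated $t=\lambda^{1+\kappa}$, and then $\lambda\mathcal L=\lambda I-D(t)$. The closed loop is described by
$$\Delta(\lambda,t)=\begin{pmatrix}I-\lambda (I\otimes A)&-\lambda(I\otimes B)F_c\\ -B_{c1}\big((\lambda I-D(t))\otimes C\big)&I-\lambda A_c-B_{c2}\big((\lambda I-D(t))\otimes I\big)H_c\end{pmatrix}.$$

The polynomial $f=\det\Delta$ has degree at most $Nn+n_c$, and $f(0,0)=1$. The nonzero closed-loop poles are the reciprocals of the zeros of $f(\lambda,\lambda^{1+\kappa})$. Thus (iii) says that this polynomial has no zero with $|\lambda|\le1$.

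## 3 Main Results

The first subsection treats delays about which nothing is known, and the second treats bounded delays. The third allows each link to have either a known delay or an arbitrary one.

### 3.1 Solvability condition and protocol design for arbitrary delays

**Step I.** Choose an injective $R$ with $\mathscr Y_r=C\ker(A-I)\oplus\operatorname{Im}R$. Choose $\Pi,\Gamma$ with $A\Pi+B\Gamma=\Pi$ and $C\Pi=R$. The precompensator
$$p_i(k+1)=p_i(k)+(0\ \ I)v_i(k),\qquad u_i=\Gamma p_i+(I\ \ 0)v_i \tag{2}$$
gives an agent with state $\bar x_i=(x_i,p_i)$ and matrices
$$\bar A=\begin{pmatrix}A&B\Gamma\\0&I\end{pmatrix},\qquad \bar B=\begin{pmatrix}B&0\\0&I\end{pmatrix},\qquad \bar C=(C\ \ 0).$$

The pair $(\bar A,\bar B)$ is stabilizable by the Hautus test. In the coordinates $(x_i-\Pi p_i,p_i)$, the pair $(\bar A,\bar C)$ becomes $(\operatorname{diag}\{A,I\},(C\ \ R))$, which is detectable by the choice of $R$.

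Write $y_r=Cx_0+Rz$ with $Ax_0=x_0$. Then $\bar x_r=(x_0+\Pi z,z)$ satisfies $\bar A\bar x_r=\bar x_r$ and $\bar C\bar x_r=y_r$.

**Step II.** Choose $K,F$ with $\bar A-\bar BK$ and $\bar A-F\bar C$ Schur stable. Agent $i$ transmits $\chi_i$ and runs
$$\begin{aligned}
\hat x_i(k+1)&=\bar A\hat x_i-\bar BK(\mathcal L\chi)_i+F(\bar\zeta_i-\bar C\hat x_i),\\
\chi_i(k+1)&=(\bar A-\bar BK)\chi_i-w_i,\\
v_i&=-K\chi_i,\qquad \eta_i=\hat x_i-(\mathcal L\chi)_i,
\end{aligned}\tag{3}$$
with right-hand sides evaluated at time $k$. The scale-free protocol is completed by
$$w_i=-\bar A\eta_i. \tag{4}$$

**Theorem 1.** *For each graph, the following are equivalent.*

*(a) $\rho(A)\rho(D)<1$.*

*(b) The scale-free protocol (2)–(4) solves Problem 1 with $\mathscr D=\mathbb Z_{\ge0}^{\mathcal E}$.*

*(c) Some protocol (1), possibly centralized and graph-dependent, achieves (i) for $y_r=0$, all initial conditions, and infinitely many uniform delays.*

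*Suppose in addition that (a) holds, $\rho(A)\ge1$ and $\rho(D)>0$. Let $r_h$ be the largest modulus of a closed-loop pole under the uniform delay $h$. Then every protocol (1) satisfies*
$$\liminf_{h\to\infty}r_h^{\,h+1}\ge\rho(A)\rho(D),$$
*and (2)–(4) gives $r_h^{\,h+1}=\rho(A)\rho(D)$ for all large $h$.*

The proof rests on two lemmas. The first exhibits zeros of $f$ that no protocol can move.

**Lemma 1.** *Let $Ax=\mu x$ and $\mu D(t)\varphi=\varphi$, with $x,\varphi\neq0$. For every protocol,*
$$\Delta(1/\mu,t)\begin{pmatrix}\varphi\otimes x\\0\end{pmatrix}=0 .$$

*Proof.* The two block rows give $\varphi\otimes(x-Ax/\mu)$ and $-B_{c1}\big((\varphi/\mu-D(t)\varphi)\otimes Cx\big)$. Both vanish. ∎

The second limits how long a delay can be tolerated in the presence of such a zero.

**Lemma 2.** *There is an absolute constant $c>0$ with the following property. Let $g\in\mathbb C[\lambda,t]$ have degree at most $q\geq1$ in each variable. Let $\nu\ge2$ be an integer such that $g(\lambda,\lambda^\nu)\ne0$ for $|\lambda|<1$. If $g(\lambda_0,t_0)=0$ with $|\lambda_0|,|t_0|\le\theta<1$, then*
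$$q^3\ge c(1-\theta)^2\frac{\nu}{\log\nu}.$$
*In particular, if $g(\lambda,\lambda^\nu)$ has no zero in the open unit disc for infinitely many $\nu$, then $g$ has no zero in the open unit bidisc.*

*Proof.* The case $\nu\le q$ is trivial, so let $\nu>q$. Normalize $g(0,0)=1$, and put
$$M=\int_{\mathbb T^2}\log|g| .$$

*Lower bound on $M$.* Let $g_0=g(\cdot,0)$ and $\theta'=(1+\theta)/2$. The function
$$U(\lambda)=\int_{\mathbb T}\log|g(\lambda,t)|\,dt$$
is subharmonic, and $U\ge\log|g_0|$. If $g_0$ has a zero of modulus at most $\theta'$, Jensen's formula gives $M\ge\log(1/\theta')\ge(1-\theta)/2$.

Otherwise, $U-\log|g_0|$ is nonnegative and subharmonic near the disc $|\lambda|\le\theta'$. By Jensen's formula in $t$, its value at $\lambda_0$ is at least $\log(1/\theta)$. Its mean on $|\lambda|=\theta'$ is at most $M$, because $\log|g_0|$ has mean zero there. The Poisson kernel of this disc at $\lambda_0$ is at most $4/(1-\theta)$. In both cases, therefore,
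$$M\ge(1-\theta)^2/4. \tag{5}$$

*Upper bound on $M$.* Put $P(\lambda)=g(\lambda,\lambda^\nu)$. Jensen's formula gives $\int_{\mathbb T}\log|P|=0$. For all but finitely many $t\in\mathbb T$, we can write
$$|g(\lambda,t)|=e^{m(t)}\prod_{l=1}^q|\lambda-b_l|\quad(\lambda\in\mathbb T),\qquad |b_l|\le1 .$$
To do so, reflect the roots that lie outside the disc and add roots at zero. Then $\int_{\mathbb T}m=M$.

Among the $\nu$ solutions of $\lambda^\nu=t$, mark exactly $q$, including a nearest one to each $b_l$. Make this choice measurably in $t$. The marked points form a set $S\subset\mathbb T$ of measure $q/\nu$.

Fix $b=b_l$, and rotate so that its marked nearest solution is $1$. Then $b=re^{\mathbf j\phi}$ with $|\phi|\le\pi/\nu$, and
$$|1-b|\le1-r+|\phi|,\qquad |1-b^\nu|\ge\max\{1-r,\ \sin(\nu|\phi|/2)\}.$$
Since $\sin(\nu|\phi|/2)\ge\nu|\phi|/\pi$, we get $|1-b|\le3|1-b^\nu|$. The product of the distances from $b$ to the other $\nu-1$ solutions is therefore
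$$|1+b+\dots+b^{\nu-1}|\ge1/3 .$$
Each distance is at most $2$, so the product over the unmarked solutions is at least $3^{-q}$. Taking logarithms, summing over $l$ and integrating in $t$ gives
$$\int_{\mathbb T\setminus S}\log|P|\ge\Big(1-\frac q\nu\Big)M-\frac{q^2\log3}{\nu}. \tag{6}$$

On $S$ we use the Turán–Nazarov inequality [13]. It states that, for an absolute constant $c_0\geq1$, every polynomial $P$ with at most $L$ terms and every $S'\subseteq\mathbb T$ of positive measure satisfy
$$\|P\|_1\le(c_0/|S'|)^{L-1}\sup_{S'}|P| ,$$
where $\|P\|_1$ is the sum of the moduli of the coefficients.

Here $P$ has at most $(q+1)^2\le3q^2+1$ terms. Since $\nu>q$, we also have $\|P\|_1=\|g\|_1\ge e^M$. Applying the inequality to sublevel sets shows that the increasing rearrangement of $|P|$ at $\sigma\in(0,1)$ is at least $e^M(\sigma/c_0)^{3q^2}$. Hence
$$\int_S\log|P|\ge\frac q\nu\big(M-3q^2\log(ec_0\nu)\big). \tag{7}$$

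Adding (6) and (7) gives $M\le c_1q^3(\log\nu)/\nu$ with an absolute constant $c_1$. Together with (5), this proves the lemma. ∎

*Proof of Theorem 1.* **(a) implies (b).** Put
$$\tilde x=\bar x-\mathbf1\otimes\bar x_r,\qquad \delta=\tilde x-\chi,\qquad \bar\delta=\mathcal L\tilde x-\hat x .$$
We omit Kronecker products with identity matrices. Since $\mathcal L=I-D(t)/\lambda$ commutes with $\lambda$ and with the agent matrices, the closed-loop equations become
$$\begin{aligned}
\big(I-\lambda(\bar A-F\bar C)\big)\bar\delta&=0,\\
(I-\lambda\bar A)\delta&=\lambda w,\qquad \eta=\mathcal L\delta-\bar\delta,\\
\big(I-\lambda(\bar A-\bar BK)\big)\chi&=-\lambda w .
\end{aligned}\tag{8}$$
The same transformation is applied to the equations and to the variables, so the determinant is unchanged. The equations in $(\tilde x,\hat x,\chi)$ do not contain $y_r$. Thus (iii) gives $\tilde x\to0$, which implies (i) and (ii).

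With (4), the middle equation reads $(I-D(t)\otimes\bar A)\delta=\lambda\bar A\bar\delta$. Therefore
$$f=f_*(\lambda)\det\big(I-D(t)\otimes\bar A\big), \tag{9}$$
where
$$f_*(\lambda)=\det\big(I-\lambda(\bar A-F\bar C)\big)^N\det\big(I-\lambda(\bar A-\bar BK)\big)^N .$$
If all $|t_e|\le1$, then $\rho(D(t)\otimes\bar A)\le\rho(D)\max\{1,\rho(A)\}<1$. This proves (b), and (b) clearly implies (c).

For the rest of the proof, all $t_e$ equal one variable $t$. Choose an eigenvalue $\mu$ of $A$ with $|\mu|=\rho(A)$, and put
$$\lambda_0=\frac1\mu,\qquad t_0=\frac1{\mu\rho(D)} . \tag{10}$$
Lemma 1 applies at $(\lambda_0,t_0)$, with $\varphi$ a Perron vector of $D$.

**(c) implies (a).** Suppose $\rho(A)\rho(D)\ge1$. Then $|\lambda_0|<1$ and $|t_0|\le1$.

Let $\mathcal C=(I\otimes C\ \ 0)$. By detectability, $\mathcal C$ does not annihilate the null vector in Lemma 1. Since $\mathcal C=(\mathcal C\Delta^{-1})\Delta$, the rational matrix $\mathcal C\Delta^{-1}$ cannot be regular at $(\lambda_0,t_0)$. So it has an entry $a/b$, with $a,b$ coprime polynomials, such that $b(\lambda_0,t_0)=0$. The polynomial $b$ divides $f$, so $b(0,0)\ne0$. By Bézout's theorem, $a$ and $b$ have finitely many common zeros.

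Let $\nu-1$ be one of the delays in (c). If the states vanish at negative times, then
$$\sum_{k\ge0}y(k)\lambda^k=\mathcal C\Delta(\lambda,\lambda^\nu)^{-1}\begin{pmatrix}x(0)\\x_c(0)\end{pmatrix}.$$
A rational function whose Taylor coefficients tend to zero has no pole with $|\lambda|\le1$. Consequently, each zero of $b(\lambda,\lambda^\nu)$ in the closed disc gives a common zero $(\lambda,\lambda^\nu)$ of $a$ and $b$.

A point with $0<|\lambda|<1$ lies on at most one of the curves $t=\lambda^\nu$. Hence $b(\lambda,\lambda^\nu)$ has no zero in the open disc for infinitely many $\nu$. By Lemma 2, $b$ has no zero in the open bidisc, so $|t_0|=1$.

Hurwitz's theorem, applied to $b(\cdot,\sigma t_0)$ as $\sigma\uparrow1$, now gives $b(\cdot,t_0)\equiv0$. The $\nu$ solutions of $\lambda^\nu=t_0$ then give $\nu$ distinct common zeros of $a$ and $b$. This is impossible for large $\nu$.

**The decay rate.** The claim for (2)–(4) follows from (9). For a general protocol, suppose that
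$$r_{\nu-1}^{\,\nu}\le\gamma<\rho(A)\rho(D)$$
for some $\gamma>0$ and infinitely many $\nu$. Note that $\gamma<1$.

The polynomial $f$ has a zero $(\lambda_1,t_1)$ with $|\lambda_1|<1$ and $\gamma|t_1|<1$. If $|\mu|>1$, take (10). If $|\mu|=1$, then $f(\lambda_0,\cdot)\not\equiv0$, because $r_{\nu-1}<1$. Its zero $t_0$ therefore moves only slightly when $\lambda_0$ is moved slightly into the disc.

Apply Lemma 2 to $g(\lambda,t)=f(\gamma^{-1/\nu}\lambda,t/\gamma)$, with $\theta=\max\{|\lambda_1|,\gamma|t_1|\}$. Neither $\theta$ nor the degree depends on $\nu$, so large $\nu$ gives a contradiction. ∎

**Remark 1.** The strict properness of (1) matters. If all delays were positive and messages could be forwarded within the same sample, the agents could solve $\mathcal L\xi=\bar\zeta$ recursively. They would then recover their own errors $y_i-y_r$ asymptotically.

### 3.2 Solvability and protocol design for bounded delays

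Once the delays are bounded, knowledge of the graph removes the threshold.

**Theorem 2.** *Let $h\ge1$.*

*(a) For every graph and every agent model satisfying Assumption 1, a distributed protocol solves Problem 1 with $\mathscr D=\{0,\dots,h\}^{\mathcal E}$. For a fixed graph and agent model, its order is bounded by a polynomial in $h$.*

*(b) If $\rho(A)\rho(D)>1$, every protocol (1) that satisfies (iii) for the single uniform delay $h$ obeys*
$$(Nn+n_c)^3\ge c\Big(1-\frac1{\rho(A)\rho(D)}\Big)^2\frac{h+1}{\log(h+1)},$$
*where $c$ is the absolute constant of Lemma 2.*

The design keeps (2) and (3), and replaces (4) by filters that send signals along walks. We describe it in a form that also covers the next subsection.

Split $\mathcal E$ into a set $\mathcal K$ of links with known delays and the remaining set $\mathcal U$. Substitute $t_e=\lambda^{1+\kappa_e}$ for $e\in\mathcal K$. The *cost* of a walk is the sum of $1+\kappa_e$ over its passages through links of $\mathcal K$. For $\alpha\in\mathbb Z_{\ge0}^{\mathcal U}$, let $\tau_{ij}(\alpha)$ be the least cost of a walk from $j$ to $i$ that uses each $e\in\mathcal U$ exactly $\alpha_e$ times. It is $\infty$ if there is no such walk.

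A *walk matrix* is an $N\times N$ complex polynomial matrix whose $(i,j)$ entry contains only monomials $\lambda^at^\alpha$ with $a\ge\tau_{ij}(\alpha)$. Since walks can be concatenated, walk matrices form an algebra. It contains $\lambda I$ and $D(t)$.

**Lemma 3.** *For each eigenvalue $\mu$ of $A$ with $|\mu|>1$, let $\Phi_\mu,Z_\mu$ be walk matrices such that*
$$\Phi_\mu(0,0)=I,\qquad \Phi_\mu=Z_\mu\big(I-\mu D(t)\big)\quad\text{at }\lambda=1/\mu . \tag{11}$$
*Assume that conjugating $\mu$ conjugates their coefficients. For the other eigenvalues of $\bar A$, put $\Phi_\mu=I-\mu D(t)$ and $Z_\mu=I$. Then there is a distributed protocol for which (iii) implies (i) and (ii), and*
$$f=f_*\prod_\mu\det\Phi_\mu . \tag{12}$$
*The product runs over the eigenvalues of $\bar A$ with multiplicity.*

*Proof.* Define
$$X_\mu=\frac{\Phi_\mu-\mu Z_\mu(\lambda I-D(t))}{1-\mu\lambda}.$$
For $|\mu|\le1$ this equals $I$. For $|\mu|>1$ it is a polynomial, by (11). Division by $1-\mu\lambda$ preserves the lowest power of $\lambda$ in the coefficient of each $t^\alpha$. Thus $X_\mu$ is a walk matrix, and $X_\mu(0,0)=I$.

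Choose a Jordan basis of $\bar A$ that is real for real eigenvalues and conjugate for conjugate ones. In a coordinate with eigenvalue $\mu$, the signals $\delta,\eta,w$ have one component per agent. In that coordinate, set
$$w=(I-X_\mu)w-\mu Z_\mu\eta. \tag{13}$$

This law has a distributed realization. To pass a signal over a link $(j,i)$, agent $j$ stores it in a register and transmits the register in a reserved message component. All other agents transmit zero in that component. Agent $i$ reads this component of $\hat\zeta_i$ and divides by $-d_{ij}$. It obtains the signal delayed by $1+\kappa_{ij}$, without needing to know $\kappa_{ij}$.

A monomial $\lambda^at^\alpha$ in entry $(i,j)$ is realized by doing this along a cheapest walk, followed by $a-\tau_{ij}(\alpha)$ local registers. There is no algebraic loop, because $I-X_\mu$ has no constant term. Hence $w_i(k)$ is a linear function of the local state and of $\hat\zeta_i(k)$. Combining conjugate coordinates gives a real distributed protocol of the form (1).

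The registers form feedforward chains driven by $w$ and $\eta$, so eliminating them contributes a factor $1$ to the determinant. The system (8), (13) is block triangular in the Jordan coordinates. Apart from $f_*$, each coordinate contributes
$$\det\begin{pmatrix}(1-\mu\lambda)I&-\lambda I\\ \mu Z_\mu\mathcal L&X_\mu\end{pmatrix}
=\det\big((1-\mu\lambda)X_\mu+\mu Z_\mu(\lambda I-D(t))\big)=\det\Phi_\mu .$$
This proves (12). As in Theorem 1, the shifted equations do not contain $y_r$, so (iii) implies (i) and (ii). ∎

*Proof of Theorem 2.* **(a)** Take $\mathcal K=\emptyset$. For $|\mu|>1$, define
$$\psi(\lambda,\sigma)=\prod_{\kappa\in\mathscr D}\det\big(\sigma I-\mu D(\lambda^{1+\kappa})\big).$$
At $\lambda=1/\mu$, the entries of $\mu D(\lambda^{1+\kappa})$ have moduli at most $d_{ij}$. Hence $\psi(1/\mu,1)\ne0$. Let $z$ be the polynomial determined by
$$1-\frac{\psi(1/\mu,\sigma)}{\psi(1/\mu,1)}=z(\sigma)(1-\sigma),$$
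and put
$$\Phi_\mu=I-\mu\lambda\,\frac{\psi(\lambda,\mu D(t))}{\psi(1/\mu,1)},\qquad Z_\mu=z(\mu D(t)).$$

These matrices satisfy the hypotheses of Lemma 3. By the Cayley–Hamilton theorem, $\Phi_\mu(\lambda,\lambda^{1+\kappa})=I$ for every $\kappa\in\mathscr D$. The other factors in (12) have no zero with $|\lambda|\le1$, so the protocol solves Problem 1.

The degrees of $X_\mu$ and $Z_\mu$ are $O(h^{|\mathcal E|+1})$, and the number of variables is fixed. The realization in Lemma 3 therefore uses polynomially many registers.

**(b)** Set all $t_e=t$ and apply Lemma 2 to $f$ at the zero (10). Use $q=Nn+n_c$, $\nu=h+1$ and $\theta=1/(\rho(A)\rho(D))$. ∎

### 3.3 Necessary and sufficient solvability conditions and protocol design for partly known delays

Now let $\mathscr D$ consist of all delay vectors with prescribed values $\kappa_e$ on $\mathcal K$. A solution of Problem 1 has a *uniform margin* if
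$$\inf\big\{|f(\lambda,\lambda^{1+\kappa})|:\ |\lambda|\le1,\ \kappa\in\mathscr D\big\}>0 .$$
The entries of $\Delta$ are bounded on this set. By Cramer's rule, the condition means that the $\ell_2$ gain from additive state disturbances to the closed-loop state is bounded over $\mathscr D$.

For $|\mu|>1$, define
$$T_\mu=\Big\{t\in\mathbb C^{\mathcal E}:\ t_e=\mu^{-1-\kappa_e}\text{ for }e\in\mathcal K,\quad \prod_{e\in \mathfrak c}|t_e|\le1\text{ for every cycle }\mathfrak c\Big\}.$$
A point of $T_\mu$ is *strict* if all the cycle inequalities are strict.

**Theorem 3.** *Problem 1 has a distributed solution with a uniform margin if and only if*
$$\det\big(I-\mu D(t)\big)\ne0 \tag{14}$$
*for every eigenvalue $\mu$ of $A$ with $|\mu|>1$ and every $t\in T_\mu$. If a distributed solution exists at all, with or without a uniform margin, then (14) holds at all strict points.*

For sufficiency we need to estimate the cost of a cheapest walk. Constant delays commute, so a message may visit the unknown links in whichever order is cheapest. Call $\pi\in\mathbb R^N$ *feasible* if $\pi_i-\pi_j\le1+\kappa_{ij}$ for all $(j,i)\in\mathcal K$, and write
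$$\langle\alpha,\pi\rangle=\sum_{(j,i)\in\mathcal U}\alpha_{ij}(\pi_j-\pi_i).$$

**Lemma 4.** *There are a finite set $\mathscr P$ of feasible vectors and a constant $c_2$ such that*
$$\tau_{ij}(\alpha)\le c_2+\max_{\pi\in\mathscr P}\langle\alpha,\pi\rangle$$
*whenever $\tau_{ij}(\alpha)<\infty$.*

*Proof.* Let $\mathscr P$ contain one point from each minimal face of the polyhedron of feasible vectors.

Take a walk from $j$ to $i$ with counts $\alpha$ on $\mathcal U$. Cut it at the first visit to each node, and erase the closed subwalks within each piece. The remaining *skeleton* has the same endpoints, visits the same nodes, and has length at most $N^2$. Let $\alpha^0$ be its counts on $\mathcal U$. The erased parts form a nonnegative circulation with values $\alpha-\alpha^0$ on $\mathcal U$.

Minimize the cost over all nonnegative circulations with these values on $\mathcal U$. This is a feasible minimum-cost flow problem with integer data and positive costs. Its dual maximizes $\langle\alpha-\alpha^0,\pi\rangle$ over feasible $\pi$. By total unimodularity and linear programming duality [14], it has an integer optimal solution of cost
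$$\max_{\pi\in\mathscr P}\langle\alpha-\alpha^0,\pi\rangle .$$

Decompose this solution into cycles. Each cycle contains a link of $\mathcal U$, since otherwise removing it would lower the cost. That link belongs to the original walk, so the cycle meets the skeleton.

Splicing all the cycles into the skeleton gives a walk from $j$ to $i$ with counts $\alpha$. The cost of the skeleton and the numbers $\langle\alpha^0,\pi\rangle$, $\pi\in\mathscr P$, are bounded independently of $\alpha$. ∎

*Proof of Theorem 3.*

**1. Necessity.** Fix a distributed protocol, and regard all $t_e$ as variables of $f$. Scaling the states of each agent $i$ by a number $g_i\neq0$ shows that
$$f\big(\lambda,(t_{ij})\big)=f\big(\lambda,(t_{ij}g_j/g_i)\big). \tag{15}$$

Let $t^0\in T_\mu$ be strict. Let $\beta$ be a number that $f(\lambda,\lambda^{1+\kappa})$ never equals for $|\lambda|<1$ and $\kappa\in\mathscr D$. We claim that
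$$f(1/\mu,t^0)\ne\beta. \tag{16}$$

Give link $e$ the length $\ell_e=-\log|t^0_e|/\log|\mu|$, which is $+\infty$ if $t_e^0=0$. Every cycle has positive length. This remains true if infinite lengths are replaced by a large number and all lengths are then decreased slightly. Shortest-path potentials for the modified lengths give a vector $\pi$ with
$$\ell_{ij}+\pi_j-\pi_i>0\qquad\text{for all }(j,i)\in\mathcal E .$$
The inequalities are strict, so we may take $\pi$ rational. Let $q$ be a positive common denominator, and put
$$\nu_{ij}=q(1+\kappa_{ij}+\pi_j-\pi_i).$$
On $\mathcal K$ these are fixed positive integers, because there $\ell_e=1+\kappa_e$. On $\mathcal U$, sufficiently large delays make them range independently over infinite sets of positive integers.

Let $G(\omega,s)$ be the polynomial obtained from $f-\beta$ by substituting
$$\lambda=\omega^q,\qquad t_e=\omega^{\nu_e}\ \ (e\in\mathcal K),\qquad t_e=s_e\ \ (e\in\mathcal U).$$
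By (15) with $g_i=\omega^{q\pi_i}$, and by continuity at $\omega=0$,
$$G\big(\omega,(\omega^{\nu_e})_{e\in\mathcal U}\big)=f\big(\omega^q,\omega^{q(1+\kappa)}\big)-\beta\ne0\qquad(|\omega|<1).$$

Apply the last assertion of Lemma 2 to one variable $s_e$ at a time. At each step, hold the variables already treated at arbitrary points of the open disc, and keep $s_{e'}=\omega^{\nu_{e'}}$ for those not yet treated. It follows that $G$ has no zero in the open unit polydisc.

Choose $\omega_0$ with $\omega_0^q=1/\mu$, and put $s_{ij}=t^0_{ij}\omega_0^{q(\pi_j-\pi_i)}$. Then
$$|s_{ij}|=|\mu|^{-(\ell_{ij}+\pi_j-\pi_i)}<1 .$$
By (15), $G(\omega_0,s)=f(1/\mu,t^0)-\beta$. This proves (16).

For any distributed solution we may take $\beta=0$. Lemma 1 then gives (14) at strict points.

If the margin is at least $\varepsilon>0$, we may take any $|\beta|<\varepsilon$. Thus $|f(1/\mu,t)|\ge\varepsilon$ at strict points. These are dense in $T_\mu$: cycles inside $\mathcal K$ already satisfy the strict inequality, and the coordinates in $\mathcal U$ can be shrunk. So $f(1/\mu,t)\neq0$ on all of $T_\mu$, and Lemma 1 gives (14).

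**2. Sufficiency.** Fix an eigenvalue $\mu$ with $|\mu|>1$. Let $E$ have entries $d_{ij}\mu^{-\kappa_{ij}}$ on $\mathcal K$ and zeros elsewhere, so that $\rho(E)<1$. Let $D_{\mathcal U}(t)$ be the part of $D(t)$ on $\mathcal U$, and put
$$W(t)=\mu(I-E)^{-1}D_{\mathcal U}(t).$$
At $\lambda=1/\mu$ we have
$$I-\mu D(t)=(I-E)\big(I-W(t)\big). \tag{17}$$

Write $(I-W)^{-1}=\sum_\alpha V_\alpha t^\alpha$. Since $W$ is linear in $t$, the part of degree $r$ is $W^r$.

For $\pi\in\mathscr P$, consider the polydisc
$$|t_{ij}|\le|\mu|^{\pi_j-\pi_i},\qquad (j,i)\in\mathcal U .$$
By feasibility, the fixed coordinates on $\mathcal K$ obey the same inequalities. These bounds telescope around every cycle, so the polydisc lies in $T_\mu$. By (14) and (17), $(I-W)^{-1}$ is holomorphic on a slightly larger polydisc. Since $\mathscr P$ is finite, Cauchy's estimates and Lemma 4 give constants $c_3$ and $\theta<1$ such that
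$$|(V_\alpha)_{ij}|\,|\mu|^{\tau_{ij}(\alpha)}\le c_3\theta^{|\alpha|}\qquad\text{whenever }\tau_{ij}(\alpha)<\infty . \tag{18}$$

For $r\ge1$, consider the matrices
$$I-W^r\qquad\text{and}\qquad (I+W+\dots+W^{r-1})(I-E)^{-1}.$$
Expanding $(I-E)^{-1}$ as a Neumann series shows that $t^\alpha$ occurs in their $(i,j)$ entries only if $\tau_{ij}(\alpha)<\infty$. Replace each such monomial by $(\mu\lambda)^{\tau_{ij}(\alpha)}t^\alpha$, and call the results $\Phi_\mu$ and $Z_\mu$ respectively.

These are walk matrices, and $\Phi_\mu(0,0)=I$. The replacement changes nothing at $\lambda=1/\mu$, so (17) gives (11). Using the same $r$ for all $\mu$ gives the required symmetry under conjugation.

By (18), the moduli of all coefficients of $\Phi_\mu-I$ sum to $O(r^{|\mathcal U|}\theta^r)$. Choose $r$ so that this sum is at most $1/2$. Then $|\det\Phi_\mu|\ge2^{-N}$ whenever $|\lambda|\le1$ and all $|t_e|\le1$.

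On the same set, each factor of (12) with $|\mu|\le1$ has modulus at least $(1-\rho(D))^N$, and $f_*$ is bounded away from zero. The protocol of Lemma 3 therefore solves Problem 1 with a uniform margin. ∎

## 4 Numerical Examples

The conditions can be evaluated exactly for the following two networks. In both, the weights equal one and $\mathscr C=\{1\}$.

**1. A directed ring of $N$ agents.** Here
$$\det(I-\mu D(t))=1-\tfrac12\mu^N\prod_et_e,\qquad \rho(D)=2^{-1/N}.$$
With arbitrary delays, Problem 1 is solvable exactly when $\rho(A)^N<2$. For distributed protocols with a uniform margin, Theorem 3 gives the same condition even if all delays but one are known.

**2. A bidirectional path $1\leftrightarrow2\leftrightarrow3$.** Take scalar agents with $A=\mu>1$ and $B=C=1$. Then
$$\det(I-\mu D(t))=1-\tfrac14\mu^2t_{12}t_{21}-\tfrac12\mu^2t_{23}t_{32}.$$
A distributed solution with a uniform margin exists exactly under the following conditions.

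| Information about the delays | Condition |
|---|---|
| None | $\mu^2<4/3$ |
| $\kappa_{12},\kappa_{21}$ known, with sum $s$ | $\mu^2<2-\tfrac12\mu^{-s}$ |
| $\kappa_{23},\kappa_{32}$ known, with sum $s$ | $\mu^2<4-2\mu^{-s}$ |
| A bound on all delays | No restriction |

Take $\mu=3/2$ in the third row. For $s=0$, the determinant vanishes at a strict point with $t_{12}t_{21}=8/9$, so no distributed solution exists at all. For $s=1$, a solution with a uniform margin exists, since $9/4<8/3$. The extra delay helps because an older output of a neighbor cancels less of a growing mode in the relative measurement.

## 5 Conclusion

For strictly proper linear time-invariant protocols facing arbitrary constant delays, the scale-free design succeeds on every graph on which any protocol does. Knowledge of the graph enlarges the class of synchronizable agents only when something is also known about the delays. A delay bound removes the restriction on instability, at the price of growing order above the threshold. Knowledge of selected delays leads to the cycle condition of Theorem 3.

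Two points remain open. Our upper and lower bounds on the order do not match. Also, without a uniform margin, Theorem 3 does not decide the case in which (14) fails only at non-strict points.
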